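\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\T{{\cal T}}
\def\F{{\cal F}}
\newcommand{\el}[1]{\langle #1\rangle}
\title{How heavy can the jumps be?\\ Tracking of a random signal via a one-bit channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We ask which random walks can be tracked with bounded mean square error using one bit per sample. For i.i.d.\ centred increments $Z$ with finite positive variance, Dokuchaev's adaptive delta modulator succeeds if and only if $\E Z^2\log(2+|Z|)<\infty$. If, in addition, $|Z|$ has an eventually nonincreasing density, then Jayant's modulator with a minimal step succeeds if and only if $\E Z^4<\infty$. For unrestricted encoders, we find a necessary and sufficient condition for a bounded $p$th moment of the error. It covers all $p>0$ and all scalar signals $x_k=\lambda x_{k-1}+Z_k$ with i.i.d.\ noise, sent via a noiseless channel with $K>|\lambda|\ge1$ symbols. The condition is an order dependent form of Kraft's inequality, and it is not equivalent to any moment condition.
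\end{abstract}

\section{Introduction}
We consider real time transmission of a signal with random jumps when the channel carries one bit per sample. For this channel, Dokuchaev \cite{Do} proposed a variant of Jayant's adaptive delta modulator \cite{Ja} with two bits of memory rather than one. He estimated the error on intervals where the increments are bounded, treated each jump as a restart, and observed in simulations that his variant recovers faster. The mean square error was left for future research. If jumps keep arriving, one question precedes any estimate of this error: for which jump distributions does it stay bounded at all? We study this question for Jayant's algorithm, for Dokuchaev's algorithm, and for the best possible encoder.

Stochastic stability of delta modulation for stationary inputs was studied in \cite{Ge,Yu}. For constant inputs, Jayant's algorithm is known to fall into cycles of period four; see \cite{DDA}. For general encoders and linear systems, Nair and Evans \cite{NE} found the minimal data rate for mean square stability, assuming $2+\varepsilon$ moments of the noise. The closest result is due to Kostina, Peres, Ranade and Sellke \cite{KPRS}. For a scalar system with gain $\lambda\ge1$, they showed that $K>\lambda$ symbols per sample keep the $p$th moment bounded if the independent noise terms have bounded moments of some order greater than $p$. Separate necessary conditions and sufficient conditions for tracking of integer valued processes were given in \cite{BSU}. In a deterministic setting, Martins \cite{Ma} showed that finite rate feedback cannot give an unstable plant a finite $\ell_p$ gain.

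We show that Dokuchaev's second bit of memory reduces the requirement on regular jump distributions from two additional moments to one logarithm, and that his restriction $a\le2$ on the step multiplier is sharp for this effect. For general encoders and i.i.d.\ scalar noise, we replace the additional moment in \cite{NE,KPRS} by a condition that is necessary and sufficient for each individual distribution. For a random walk, it says that the distribution of the $p$th moment over dyadic scales has finite entropy. For an exponentially unstable signal, the order of the scales also matters.

\section{Problem statement and the results}
We take the sampling period as the unit of time. Let $Z,Z_1,Z_2,\ldots$ be i.i.d.\ real random variables, and let
\[
x_0=0,\qquad x_k=\lambda x_{k-1}+Z_k,\quad k\ge1 .
\]
Samples of a L\'evy process have this form with $\lambda=1$. At time $k$, the encoder sends a symbol $h_k$ from an alphabet of size $K\ge2$; this symbol is a Borel function of $x_0,\ldots,x_k$. The decoder's estimate $y_k$ is a function of $h_0,\ldots,h_{k-1}$. Set $e_k=x_k-y_k$. For a given $p>0$, the goal is
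\begin{equation}\label{goal}
\sup_{k\ge0}\E|e_k|^p<\infty .
\end{equation}
We call the law of $Z$ {\em trackable} if some encoder and decoder achieve (\ref{goal}).

We begin with adaptive delta modulators. Let $a>1$, $\bar M>0$, and an integer $\mu\ge1$ be given. Set $y_0=0$, $M_0=\bar M$, $h_{-1}=1$, and proceed as follows.
\begin{enumerate}
\item The encoder sends $h_k={\rm sign}\,e_k$, with $h_k=-h_{k-1}$ if $e_k=0$. Let $\T=\{k\ge0: h_k\ne h_{k-1}\}$; note that $0\in\T$.
\item For $k\ge1$, both sides compute
\begin{equation}\label{M}
M_k=\begin{cases}
\max(M_{k-1}/a,\bar M),& k\in\T,\\
aM_{k-1},& \{k-\mu+1,\ldots,k\}\cap\T=\emptyset,\\
M_{k-1},&\text{otherwise}.
\end{cases}
\end{equation}
\item Both sides set $y_{k+1}=y_k+h_kM_k$.
\end{enumerate}
This rule has $\mu$ bits of memory. For $\mu=1$, it is Jayant's rule with a minimal step $\bar M$. For $\mu=2$ and $a\le2$, it is the rule of \cite{Do}.

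\begin{theorem}\label{T1}
Let $\lambda=1$, $p\ge2$, $\E Z=0$, and $0<\E Z^2<\infty$. Consider the modulator above with any $\bar M>0$.
\begin{itemize}
\item[(i)] If $a\le\mu$, then (\ref{goal}) holds if and only if $\E|Z|^p\log(2+|Z|)<\infty$.
\item[(ii)] If $a>\mu$, then $\E|Z|^{p+2}<\infty$ is sufficient for (\ref{goal}). It is also necessary if $|Z|$ has a density that is nonincreasing on some half-line $[z_0,\infty)$.
\end{itemize}
\end{theorem}

We now allow arbitrary encoders. Define the {\em scale} of a number $z$ by $J(z)=\lfloor\log_2\max(|z|,1)\rfloor$, and set
\[
w_j=2^{jp}\,\P(J(Z)=j),\quad j\ge0,\qquad\quad \Phi(n)=\sum_{i=0}^n|\lambda|^{ip}.
\]
Then $\sum w_j<\infty$ if and only if $\E|Z|^p<\infty$. Given a sequence $(\ell_j)$, we call a set $S$ of indices {\em descending} if $\ell_i\ge\ell_j$ for all $i<j$ in $S$.

\begin{theorem}\label{T2}
Let $p>0$ and $1\le|\lambda|<K$. The law of $Z$ is trackable if and only if there are integers $\ell_0,\ell_1,\ldots\ge0$ such that
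\begin{equation}\label{crit}
\sum_{j\ge0}w_j\Phi(\ell_j)<\infty,\qquad
\sum_{j\in S}K^{-\ell_j}\le1\quad\text{for every descending set }S.
\end{equation}
If there are no such integers, then $T^{-1}\sum_{k=1}^T\E|e_k|^p\to\infty$ as $T\to\infty$, for every encoder and decoder.
\end{theorem}

\begin{theorem}\label{T3}
Fix $p>0$ and $1\le|\lambda|<K$.
\begin{itemize}
\item[(i)] If $|\lambda|=1$, then the law of $Z$ is trackable if and only if
\[
\sum_{j:\,w_j>0} w_j\log(2+1/w_j)<\infty .
\]
\item[(ii)] If $|\lambda|>1$, then there are two symmetric laws, one trackable and one not, whose sequences $(w_j)_{j\ge1}$ are rearrangements of each other.
\item[(iii)] There is no Borel function $\phi:[0,\infty)\to[0,\infty)$ such that trackability is equivalent to $\E\phi(|Z|)<\infty$.
\end{itemize}
\end{theorem}

All proofs are in the Appendix. In (\ref{crit}), $\ell_j$ is the time needed to announce a jump of scale $j$, and $2^{jp}\Phi(\ell_j)$ is the loss accumulated meanwhile. The decoder need not know when the announcement ends. It can act on provisional readings, as long as they do not overstate the jump. Hence the word for one scale may be a prefix of the word for a larger scale, but not for a smaller one. This is why Kraft's inequality is required on descending sets only.

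\begin{remark}
We have $e_{k+1}=\lambda e_k+Z_{k+1}-u_k$, where $u_k=y_{k+1}-\lambda y_k$ is an arbitrary function of $h_0,\ldots,h_k$. Thus Theorem \ref{T2} is also the criterion for $p$th moment stabilization in the model of \cite{KPRS}, with i.i.d.\ noise and zero initial state.
\end{remark}

\section{Illustrative examples}
Let $\lambda=1$ and $p=K=2$. Let $Z$ have a symmetric density proportional to $|z|^{-3}L(|z|)$ for large $|z|$, with $L$ as in the table. In every row, the variance is finite and $w_j$ is of order $L(2^j)$. Theorems \ref{T1} and \ref{T3}(i) show whether the mean square error is bounded.
\begin{center}
\begin{tabular}{l|c|c|c}
$L(z)$ & Jayant & Dokuchaev & best encoder\\ \hline
$z^{-\beta}$, $\beta>2$ & yes & yes & yes\\
$z^{-\beta}$, $0<\beta\le2$ & no & yes & yes\\
$(\log z)^{-\beta}$, $1<\beta\le2$ & no & no & yes\\
$(\log z)^{-1}(\log\log z)^{-2}$ & no & no & no
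\end{tabular}
\end{center}
The answers in the second row also hold for Student's distributions with three or four degrees of freedom. In the last row, no finite alphabet is sufficient, since the condition in Theorem \ref{T3}(i) does not involve $K$.

\section{Discussion and future developments}
\begin{enumerate}
\item In Theorem \ref{T1}(ii), a jump of size $z$ can trap the modulator in a cycle of amplitude comparable to $z$ for a time of order $z^2$. We prove this for $z$ in a geometric sequence of intervals, which explains the assumption on the density. The exact condition for irregular laws remains open for these modulators.
\item The encoder in Theorem \ref{T2} depends on the law of $Z$, whereas rule (\ref{M}) does not. We have not tried to make the bound in (\ref{goal}) small.
\item It would be useful to find a counterpart of (\ref{crit}) for vector signals, for dependent noise, and for singular noise with $K\le|\lambda|$.
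\end{enumerate}

\section*{Appendix: Proofs}
We denote by $C$ and $c$ positive constants that may change from line to line. They may depend on the parameters and on the law of $Z$, but not on time or other running indices. Let $\F_t=\sigma(Z_1,\ldots,Z_t)$, and let $Z_i=0$ for $i\le0$. Since $y_1$ is not random, $\E|e_1|^p<\infty$ implies $\E|Z|^p<\infty$.

\subsection*{Proof of Theorem \ref{T1}}
All steps $M_k$ have the form $m_l=a^l\bar M$, $l\ge0$. A {\em run} is a maximal interval of times with the same symbol. If it starts at $s\in\T$, its {\em level} is $m=M_s$. Its steps are $m$, repeated $\mu$ times, and then $am,a^2m,\ldots$, for as long as it lasts.

We call a run {\em short} if its length is at most $\mu$; the next level is then $\max(m/a,\bar M)$. We call it {\em neutral} if its length is $\mu+1$; the next level is then $m$. A time $t$ in the run is an {\em overload} if $t-s\ge\mu+1$.

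\medskip\noindent{\em Sufficiency.}
Assume the moment condition in (i) or (ii), as appropriate. At the start $s\ge1$ of a run, $|e_s|=M_{s-1}-|e_{s-1}|+h_sZ_s$ and $M_{s-1}\le am$. At later times $i$ in the run, $|e_i|=|e_{i-1}|-M_{i-1}+h_sZ_i$. Hence, for every $t$ in the run,
\begin{equation}\label{run}
|e_t|+\sum_{i=s}^{t-1}M_i\le am+\sum_{i=s}^t|Z_i| .
\end{equation}
This also holds for $s=0$. If $M_t=m_l$, then the last sum has at most $l+\mu$ terms. Therefore
\[
|e_t|\le CM_t+R_t,\qquad R_t=\sum_{n\ge0}|Z_{t-n}|\,{\bf 1}\{|Z_{t-n}|>a^n\}.
\]
Rosenthal's inequality \cite{Ro} states that $\E(\sum\xi_n)^p\le C\sum\E\xi_n^p+C(\sum\E\xi_n)^p$ for independent $\xi_n\ge0$. Since $\E|Z|^p\log(2+|Z|)<\infty$, it gives $\sup_t\E R_t^p<\infty$. It remains to bound $\E M_t^p$.

Let $t$ be an overload with $M_t=m_l$. The sum on the left of (\ref{run}) contains the step $am$ and another step of size at least $m_l/a^2$. Hence $\sum_{t-l-\mu<i\le t}|Z_i|\ge m_l/a^2$. With $c_0=1/(2a^2)$, it follows that
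\begin{equation}\label{big}
\text{one of these terms is $\ge c_0m_l$, or two are $\ge c_0m_l/(l+\mu)$.}
\end{equation}

Next we estimate how long neutral runs can continue. Let a run of level $m$ start at $s$ with $h_s=1$; the other sign is treated in the same way. As long as the runs are neutral, they end at the times $t_i=s+\mu+i(\mu+1)$, $i\ge0$, and
\[
x_{t_i}\ge y_{t_i}=y_s+\mu m\quad(i\text{ even}),\qquad
x_{t_i}\le y_{t_i}=y_s+am\quad(i\text{ odd}).
\]
Thus $x_{t_{i+N}}-x_{t_i}\le(a-\mu)m$ for even $i$ and odd $N$. Choose an odd $N=N(m)$ such that $\P(\pm x_{N(\mu+1)}>(a-\mu)m)\ge c$ for both signs. If $a\le\mu$, we take $N=1$, since $Z$ takes both signs. If $a>\mu$, the central limit theorem allows $N\le Cm^2$. The increments with $i=0,N+1,2(N+1),\ldots$ are independent. So, given $\F_s$, the expected number of consecutive neutral runs starting at $s$ is at most $CN(m)$.

Call a time {\em $l$-slow} if it is not an overload and the level of its run lies in $(\bar M,m_l]$. During consecutive $l$-slow times the level does not increase, and each short run lowers it. Hence, given $\F_t$, the expected number of consecutive $l$-slow times starting at $t+1$ is at most $C\sum_{i=1}^lN(m_i)$. Set $\theta_l=\lceil Cl\rceil$ if $a\le\mu$, and $\theta_l=\lceil Cm_l^2\rceil$ if $a>\mu$. For $C$ large enough and all $l\ge1$, we have $\theta_l\ge l+\mu$ and
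\begin{equation}\label{slow}
\P(t+1,\ldots,t+\theta_l\text{ are all $l$-slow}\mid\F_t)\le1/2 .
\end{equation}
By (\ref{big}), a given interval of $\theta_l$ times contains an overload with step $m_l$ with probability at most
\[
\beta_l=2\theta_l\P(|Z|\ge c_0m_l)+\theta_l(l+\mu)^2\,\P\bigl(|Z|\ge c_0m_l/(l+\mu)\bigr)^2 .
\]

Suppose that $M_t>a\bar M$. Then there is a last overload $u\le t$; let $M_u=m_l$. On $(u,t]$, the levels start from $m_{l-1}$ and do not increase, and each step is at most $a$ times the level. Hence $M_t\le m_l$, and all times in $(u,t]$ are $l$-slow. By (\ref{slow}), this happens with $u\in(t-(n+1)\theta_l,t-n\theta_l]$ with probability at most $2^{-n}\beta_l$. Therefore
\[
\E M_t^p\le(a\bar M)^p+2\sum_{l\ge1}m_l^p\beta_l .
\]
The first terms of the $\beta_l$ contribute at most $C\E|Z|^p\log(2+|Z|)$ in case (i), and at most $C\E|Z|^{p+2}$ in case (ii). By Markov's inequality, the second terms contribute at most $C\sum l^Cm_l^{-p}<\infty$. This proves sufficiency.

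\medskip\noindent{\em Necessity.}
Assume (\ref{goal}). Since $M_t=|e_t+Z_{t+1}-e_{t+1}|$, there is $H$ such that $F_t=|e_t|+M_t$ satisfies $\P(F_t\le H)\ge1/2$ for all $t$.

Suppose that we have $\kappa>0$, a set $\Gamma\subset\{z:\kappa|z|>H\}$, and a function $T(z)\le\kappa^2z^2/(2\E Z^2)$ on $\Gamma$ with the following property: the conditions
\begin{equation}\label{ev}
F_{s-1}\le H,\qquad Z_s=z\in\Gamma,\qquad \max_{0\le n\le T(z)}|x_{s+n}-x_s|\le\kappa|z|
\end{equation}
imply that $|e_{s+n}|\ge\kappa|z|$ for $0\le n\le T(z)$. By Kolmogorov's inequality, the last condition in (\ref{ev}) has probability at least $1/2$ given $\F_s$. For fixed $t$, the events that (\ref{ev}) holds with $T(z)\ge t-s$ are disjoint for $s=1,\ldots,t$, because $s-1$ is the last time up to $t$ with $F\le H$. Hence
\[
\E|e_t|^p\ge\frac{\kappa^p}4\sum_{n=0}^{t-1}\E[\,|Z|^p;\ Z\in\Gamma,\ T(Z)\ge n],
\]
and so $\E[\,|Z|^pT(Z);Z\in\Gamma]<\infty$.

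First take $\kappa=1/4$ and $T(z)=\frac12\log_a|z|$, and let $\Gamma$ consist of all $z$ with $|z|$ large enough. The property holds because $|y_{s+n}-x_{s-1}|\le Ca^n\le C|z|^{1/2}$. This completes the proof of (i).

Now let $a>\mu$. Set $P_l=m_l/(a-1)$, so that $P_{l+1}=P_l+m_l$, and consider the nonempty intervals
\[
G_l=(P_l,\ P_{l+1}-\mu m_{l-1})=a^{l-1}G_1 .
\]
Suppose that $F_{s-1}\le H$. While the symbols from time $s$ on equal $1$, a step $m_l$ with $l$ large is made from the position $y=x_{s-1}+\rho+P_l$. Here $\rho$ is $\F_{s-1}$-measurable, does not depend on $l$, and satisfies $|\rho|\le C$.

Measure positions from $x_{s-1}+\rho$, and suppose that the signal stays in $G_l$ from time $s$ on. Then $y$ rises to $P_l$ and steps to $P_{l+1}$. It makes $\mu$ steps of size $m_{l-1}$ down to the upper end of $G_l$, and one step of size $m_l$ to $P_l-\mu m_{l-1}$. It then makes $\mu$ steps up to $P_l$ and one step to $P_{l+1}$, and the cycle repeats. Thus $y$ never enters $G_l$. Negative jumps are symmetric.

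Consequently, the property holds with a small $\kappa$ and $T(z)=cz^2$ if $\Gamma$ consists of all $z$ such that $|z|$ is in the middle third $G_l'$ of $G_l$ for some large $l$. Hence $\sum_l a^{l(p+2)}\P(|Z|\in G_l')<\infty$. For an eventually nonincreasing density and large $l$, the probability that $|Z|$ lies between $G_l'$ and $G_{l+1}'$ is at most $C\P(|Z|\in G_l')$. Therefore $\E|Z|^{p+2}<\infty$. $\Box$

\subsection*{Proof of Theorem \ref{T2}}
We write $|v|$ for the length of a word $v$, and regard a word as a prefix of itself. A family of words $(v_j)$ is an {\em ordered code} if $v_i$ can be a prefix of $v_j$ only when $i\le j$. This is the usual heap order on the code tree; compare \cite{BHMZ}. The {\em cost} of a $K$-ary code is $\sum w_j\Phi(|v_j|)$.

Over each alphabet used below, we fix a prefix-free code $\el d$ for the integers with $|\el d|\le C\log(2+|d|)$; see Elias \cite{El}. Note that $\Phi(n+d)\le\Phi(n)\Phi(d)$ and $\Phi(d)\le C^d$.

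\begin{lemma}\label{L}
Condition (\ref{crit}) can be met if and only if there is a $K$-ary ordered code $(v_j)_{j\ge0}$ of finite cost.
\end{lemma}

{\em Proof.} For an ordered code, put $\ell_j=|v_j|$. The words indexed by a descending set are prefix-free, so Kraft's inequality gives (\ref{crit}).

For the converse, we adapt the Shannon--Fano--Elias construction \cite{CT}. Let $H_j$ be the maximum of $\sum_{i\in S}K^{-\ell_i}$ over descending sets with $\max S=j$. The interval $I_j=[H_j-K^{-\ell_j},H_j)\subset[0,1)$ contains a $K$-adic interval of length $K^{-\ell_j-1}$. Let $v_j$ be the corresponding word. If $i<j$ and $\ell_i\ge\ell_j$, then $H_j\ge H_i+K^{-\ell_j}$, so $I_i$ and $I_j$ are disjoint. Hence $v_j$ is never a prefix of $v_i$ with $i<j$. $\Box$

\medskip\noindent{\em Necessity.}
Assume that $\liminf_T T^{-1}\sum_{t=1}^T\E|e_t|^p<A<\infty$. We construct an ordered code of finite cost.

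{\em Step 1: isolating one jump.} Since $\E|Z|^p<\infty$, there is $j_0\ge1$ with $\sum_{n\ge1}\P(J(Z)\ge j_0+n)\le1/2$. The event
\[
\Omega_s=\{J(Z_r)<j_0+s-r\ \text{ for all }1\le r<s\}
\]
has probability at least $1/2$. For fixed $t$, the events $\Omega_s\cap\{J(Z_s)\ge j_0+t-s\}$, $1\le s\le t$, are disjoint. Hence, for any fixed $N\ge j_0$,
\[
\sum_{t=1}^T\E|e_t|^p\ge\sum_{s=1}^{T-N}\E\Bigl[\,\sum_{n=0}^{J(Z_s)-j_0}|e_{s+n}|^p;\ \Omega_s,\ j_0\le J(Z_s)\le N\Bigr].
\]
So the expectation on the right is at most $A$ for some $s$. If all $Z_r$ with $r\ne s$ are fixed and $Z_s=z$, then $e_{s+n}=\lambda^n(z-g(\omega_n(z)))$. Here $\omega_n(z)$ is the word $h_s\ldots h_{s+n-1}$, and $g$ is a real function on words. By Fubini's theorem, these $Z_r$ can be fixed so that
\begin{equation}\label{D}
\E[D(Z);\,j_0\le J(Z)\le N]\le2A,\qquad
D(z)=\sum_{n=0}^{J(z)-j_0}|\lambda|^{np}|z-g(\omega_n(z))|^p .
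\end{equation}

{\em Step 2: extracting a code.} For each $j\in[j_0,N]$ with $w_j>0$, choose $z_j$ of scale $j$ with $D(z_j)\le\E[D(Z)\mid J(Z)=j]$. Let $\tau_j$ be the first $n\le j-j_0$ with $|g(\omega_n(z_j))|\ge2^{j-1}$. If it exists, define $u_j$, the integer $d_j\ge0$, and $v_j$ by
\[
u_j=\omega_{\tau_j}(z_j),\qquad 2^{j+d_j-1}\le|g(u_j)|<2^{j+d_j},\qquad v_j=1\,\el{d_j}\,u_j .
\]
For all other $j\le N$, let $v_j=0^{j+1}1$.

This code is ordered. Indeed, let $v_i$ be a prefix of $v_j$, where $i\ne j$. Then both words start with $1$, $d_i=d_j$, and $u_i$ is a prefix of $u_j$. The definition of $\tau_j$ gives $|g(u_i)|\le|g(u_j)|$, whence $i\le j$.

{\em Step 3: the cost.} We claim that, whenever $z_j$ is defined,
\begin{equation}\label{cost}
2^{jp}\Phi(|v_j|)\le C(2^{jp}+D(z_j)).
\end{equation}
Before $\tau_j$, we have $|z_j-g(\omega_n(z_j))|\ge2^{j-1}$. If $\tau_j$ does not exist, this gives $2^{jp}\Phi(j-j_0)\le2^pD(z_j)$, and (\ref{cost}) follows. Otherwise, write $\tau=\tau_j$ and $d=d_j$. With $\Phi(-1)=0$, we have $2^{jp}\Phi(\tau-1)\le2^pD(z_j)$ and
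\[
\Phi(|v_j|)=\Phi(\tau-1)+|\lambda|^{\tau p}\Phi(1+|\el d|)\le\Phi(\tau-1)+C|\lambda|^{\tau p}2^{dp}.
\]
If $d\le2$, we use $|\lambda|^{\tau p}\le1+|\lambda|^p\Phi(\tau-1)$. If $d\ge3$, then $|z_j-g(u_j)|\ge2^{j+d-2}$, and we use the term $n=\tau$ of $D(z_j)$. This proves (\ref{cost}).

By (\ref{D}) and (\ref{cost}), the costs of these finite codes are bounded uniformly in $N$. For fixed $j$, the length $|v_j|$ is then bounded in $N$: it equals $j+2$ if $w_j=0$, and otherwise we use $\Phi(n)\to\infty$. A diagonal subsequence gives an infinite ordered code of finite cost. By Lemma \ref{L}, this proves necessity and the last statement of the theorem.

\medskip\noindent{\em Sufficiency.}
We combine an ordered code of finite cost with a zooming quantizer of the kind used in \cite{BL,NE,KPRS}.

{\em Step 1: preparing the code.} Choose $b$ such that $B=K^b$ and $\Lambda=\lambda^b$ satisfy $B-1\ge4|\Lambda|$. We treat each block of $b$ symbols as one letter from $\{0,\ldots,B-1\}$, and call the nonzero letters {\em digits}. Let $X_t=x_{tb}$. It suffices to compute $Y_t$ from the letters sent in blocks $0,\ldots,t-1$ so that $\sup_t\E|X_t-Y_t|^p<\infty$. Indeed, we can then set $y_{tb+r}=\lambda^rY_t$ for $0\le r<b$.

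Put $0^r1$, $0\le r<b$, in front of each codeword to make its length divisible by $b$. This gives a $B$-ary ordered code, again denoted by $(v_i)$, with
\[
\sum w_i\Psi(|v_i|)<\infty,\qquad \Psi(n)=\sum_{k=0}^n|\Lambda|^{kp}.
\]
Let $r_i$ be the least $r\ge1$ with the following property: for every $n\ge1$ with $2n+r\le|v_i|$, the word $v_i$ has a zero in one of the positions $n+1,\ldots,2n+r$. Clearly, $r_i\le|v_i|$.

Add $\xi_n$ modulo $B$ to the $n$th letter of every word, where the $\xi_n$ are independent and uniform. The code stays ordered, and now
\[
\P(r_i>r)\le\sum_{n\ge1}(1-1/B)^{n+r}\le B(1-1/B)^r .
\]
Hence $\E\Psi(|\el{r_i}|)\le C$. We can therefore fix the $\xi_n$ so that
\begin{equation}\label{k}
\sum_i w_i\Psi(k_i)<\infty,\qquad k_i=|v_i|+|\el{r_i}| .
\end{equation}

{\em Step 2: messages.} For each $j\ge0$, fix $i=i(j)$ minimizing $k_i+|\el{j-i}|$. The {\em message} for a number $z$ of scale $j$ is
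\[
0\ \el{j-i}\ \el{r_i}\ \underbrace{v_i\ 0\ \zeta_1\ldots\zeta_{|v_i|+1+r_i}}_{\text{body}} .
\]
The digits $\zeta_1,\zeta_2,\ldots$ locate $z$ in successive divisions of $[-2^{j+1},2^{j+1}]$ into $B-1$ equal parts. The last zero of the message has position $n_j=2+k_i+|\el{j-i}|$. The length of the message is $L_j\le3n_j$, and comparison with $i=0$ gives $L_j\le C\log(2+j)$.

The decoder recognizes the end of the message as the first moment when a zero at some position $n$ of the body has been followed by $n+r_i$ consecutive digits. By the definition of $r_i$, this does not happen prematurely.

After $n$ letters of the message, the decoder forms a provisional value $g_n$. It splits the received part of the body at its last zero. If the part before this zero is a codeword $v_{i'}$, it takes $j'=i'+(j-i)$ as the scale. It then applies the digits after the zero to $[-2^{j'+1},2^{j'+1}]$, and takes the midpoint of the resulting interval as $g_n$. In all other cases, $g_n=0$.

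Since the code is ordered, $j'\le j$, and so $|g_n|\le2^{j+1}$. For $n\ge n_j$, the reading is correct. Therefore
\begin{equation}\label{prov}
|\Lambda^n(z-g_n)|\le2^{j+2}|\Lambda|^{\min(n,n_j)}4^{-(n-n_j)^+},\qquad1\le n\le L_j .
\end{equation}

{\em Step 3: a noise estimate.} Set $V_j=2^{jp}\Psi(n_j)$ and $U_i=2^{ip}\Psi(k_i)$. By the choice of $i(j)$, for all $i$ and $j$,
\[
V_j\le2^{(j-i)p}(2+|j-i|)^CU_i\le C^{1+(j-i)^+}U_i .
\]
The variable $W_{s,n}=X_{s+n}-\Lambda^nX_s$ is independent of $\F_{sb}$, and $J(W_{0,n})\le\max_{k\le bn}J(Z_k)+Cn$. Let $q_n(j)=\P(|J(W_{0,n})-j|\le1)$. By (\ref{k}), $\E U_{J(Z)}<\infty$. Taking $i=\max_{k\le bn}J(Z_k)$ above, we find $C_1\ge2$ such that
\begin{equation}\label{noise}
\sum_jV_jq_n(j)\le C_1^n,\qquad\E|W_{s,n}|^p\le C_1^n,\qquad n\ge1 .
\end{equation}
Since $C_1^{L_j}\le(2+j)^C$ and $V_j\ge2^{jp}$, there is $j_1\ge1$ such that $C_1^{L_j}\le V_j/2$ for $j\ge j_1$. Set $\bar\Delta=2^{j_1}$.

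{\em Step 4: the algorithm.} Transmission proceeds in rounds. At the start $s$ of a round, both sides know $Y_s$ and a range $\Delta\ge\bar\Delta$. Initially, $Y_0=0$ and $\Delta=\bar\Delta$. Let $z=X_s-Y_s$.
\begin{itemize}
\item If $|z|\le\Delta$, the round consists of one digit. It locates $z$ in one of $B-1$ equal parts of $[-\Delta,\Delta]$, and $g_1$ is the midpoint of this part. The next range is $\max(\Delta/2,\bar\Delta)$.
\item If $|z|>\Delta$, the round consists of the message for $z$, whose scale is $j\ge j_1$. The next range is $\Delta_j=2^{j+2}|\Lambda|^{n_j}$.
\end{itemize}
The first letter tells the decoder which case occurs. After $n$ letters of the round, it sets $Y_{s+n}=\Lambda^n(Y_s+g_n)$. Then
\begin{equation}\label{err}
X_{s+n}-Y_{s+n}=\Lambda^n(z-g_n)+W_{s,n}.
\end{equation}
At the end of either kind of round, the first term is at most half of the next range in absolute value. If the next round is a message for $z'$, it follows that $|z'-W_{s,n}|<|z'|/2$, and so $|J(z')-J(W_{s,n})|\le1$.

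{\em Step 5: the error.} Let $\pi_s(j)$ be the probability that a message of scale $j$ starts at $s$. It vanishes if $s\le0$ or $j<j_1$. By Step 4 and independence,
\[
\pi_s(j)\le q_1(j)+\sum_{i\ge j_1}\pi_{s-L_i}(i)\,q_{L_i}(j).
\]
Set $S_t=\sum_jV_j\max_{s\le t}\pi_s(j)$. By (\ref{noise}) and the choice of $j_1$, we have $S_t\le C_1+S_{t-1}/2$, and $S_0=0$. Hence $\bar\pi(j)=\sup_s\pi_s(j)$ satisfies $\sum_jV_j\bar\pi(j)\le2C_1$.

Fix $t\ge1$. By (\ref{prov})--(\ref{err}), the event that block $t-1$ belongs to a message contributes to $\E|X_t-Y_t|^p$ at most
\[
C\sum_{j\ge j_1}\bar\pi(j)\sum_{n=1}^{L_j}\Bigl(2^{jp}|\Lambda|^{p\min(n,n_j)}4^{-p(n-n_j)^+}+C_1^n\Bigr)\le C\sum_jV_j\bar\pi(j).
\]
Otherwise, $|X_t-Y_t|\le\Delta/4+|W_{t-1,1}|$, where $\Delta$ is the range at $t-1$. Either $\Delta=\bar\Delta$, or $\Delta=2^{-n}\Delta_j$ for some $n\ge0$ and a message of scale $j$ that started at $t-1-n-L_j$. Since $\Delta_j^p\le4^pV_j$, this case contributes at most
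\[
C+C\sum_{n\ge0}2^{-np}\sum_jV_j\bar\pi(j).
\]
Both bounds are finite and do not depend on $t$. $\Box$

\subsection*{Proof of Theorem \ref{T3}}
(i) Here $\Phi(n)=n+1$. Under (\ref{crit}), at most $K^n$ indices have $\ell_j=n$, so $\sum K^{-2\ell_j}\le2$. Considering the cases $w_j\ge K^{-4\ell_j}$ and $w_j<K^{-4\ell_j}$, we obtain
\[
w_j\log(2+1/w_j)\le Cw_j(\ell_j+1)+CK^{-2\ell_j},
\]
which is summable. Conversely, if the series converges, then $A=\sum(w_j+2^{-j})<\infty$, and $\ell_j=\lceil\log_K(A/(w_j+2^{-j}))\rceil$ satisfies (\ref{crit}).

\medskip
(ii) Any nonnegative sequence $(w_j)_{j\ge1}$ with sum at most one comes from a symmetric law on $\{0,\pm2,\pm4,\pm8,\ldots\}$. Let $\gamma=p\log_K|\lambda|>0$ and $\alpha=1/(1+\gamma)$; then $\Phi(n)$ is of order $K^{\gamma n}$. Take
\[
w_j=c\,(j\log(j+1))^{-1-\gamma},\qquad \ell_j=\lceil\log_K(j+1)\rceil .
\]
On a descending set, these lengths have a constant value $n$, and the set has at most $K^n$ elements. Also, $\sum w_jj^\gamma<\infty$. Hence (\ref{crit}) holds.

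Since $\sum w_j^\alpha=\infty$, we can split the positive integers into consecutive finite intervals $Q$ such that the sums $\sum_{j\in Q}w_j^\alpha$ are unbounded. Reverse the order of the $w_j$ within each $Q$, so that they increase there. Suppose that the new sequence has an ordered code of finite cost.

For $j\in Q$, let $v_{j^*}$ be a longest word with $j^*\in Q$ that has $v_j$ as a prefix, and let $d_j=|v_{j^*}|-|v_j|$. Then $j^*\ge j$, so $w_{j^*}\ge w_j$. The pair $(j^*,d_j)$ determines $j$. The words $v_j$, $j\in Q$, with a given value of $d_j$ are prefix-free, since a proper prefix has a larger value. Hence $n_j=|v_j|+d_j/2$ satisfies
\[
\sum_{j\in Q}K^{-n_j}\le\sum_{d\ge0}K^{-d/2},\qquad
\sum_{j\in Q}w_jK^{\gamma n_j}\le\sum_{d\ge0}K^{-\gamma d/2}\sum_{i}w_iK^{\gamma|v_i|}.
\]
By H\"older's inequality, used as in Campbell's coding theorem \cite{Ca},
\[
\sum_{j\in Q}w_j^\alpha\le\Bigl(\sum_{j\in Q}w_jK^{\gamma n_j}\Bigr)^\alpha\Bigl(\sum_{j\in Q}K^{-n_j}\Bigr)^{1-\alpha}\le C .
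\]
This contradicts the choice of the intervals, so the new law is not trackable.

\medskip
(iii) Suppose that $\phi$ exists, and consider laws on $\{0,\pm2,\pm4,\pm8,\ldots\}$. If $2^{-jp}\phi(2^j)$ is bounded, then every such law with $\sum w_j<\infty$ is trackable. For $|\lambda|>1$, this contradicts (ii). For $|\lambda|=1$, it contradicts (i) with $w_j=c/(j\log^2(j+1))$.

Otherwise, choose $1\le j_1<j_2<\cdots$ with $2^{-j_np}\phi(2^{j_n})\ge2^n$. Let $w_{j_n}=2^{-n}$, and let $w_j=0$ for all other $j\ge1$. Then $\E\phi(|Z|)=\infty$. However, the prefix-free code with $v_{j_n}=1\el n$, and $v_j=0^{j+1}1$ for all other $j$, has finite cost. So this law is trackable, which is a contradiction. $\Box$

\begin{thebibliography}{99}
\bibitem{BSU} B. T. Bacinoglu, Y. Sun, and E. Uysal. On the trackability of stochastic processes. arXiv:2002.08142, 2020.
\bibitem{BL} R. W. Brockett and D. Liberzon. Quantized feedback stabilization of linear systems. {\em IEEE Trans. Automat. Control} 45 (2000), 1279--1289.
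\bibitem{BHMZ} J. Byers, B. Heeringa, M. Mitzenmacher, and G. Zervas. Heapable sequences and subsequences. {\em Proc. ANALCO}, 2011.
\bibitem{Ca} L. L. Campbell. A coding theorem and R\'enyi's entropy. {\em Information and Control} 8 (1965), 423--429.
\bibitem{CT} T. M. Cover and J. A. Thomas. {\em Elements of Information Theory}, 2nd ed. Wiley, 2006.
\bibitem{DDA} S. H. Dandach, S. Dasgupta, and B. D. O. Anderson. Stability of adaptive delta modulators with forgetting factor and constant inputs. {\em Int. J. Adapt. Control Signal Process.} 25 (2011), 723--739.
\bibitem{Do} N. Dokuchaev. Transmission of a continuous signal via one-bit capacity channel. arXiv:1312.3507, 2013.
\bibitem{El} P. Elias. Universal codeword sets and representations of the integers. {\em IEEE Trans. Inform. Theory} 21 (1975), 194--203.
\bibitem{Ge} A. Gersho. Stochastic stability of delta modulation. {\em Bell Syst. Tech. J.} 51 (1972), 821--841.
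\bibitem{Ja} N. S. Jayant. Adaptive delta modulation with a one-bit memory. {\em Bell Syst. Tech. J.} 49 (1970), 321--342.
\bibitem{KPRS} V. Kostina, Y. Peres, G. Ranade, and M. Sellke. Exact minimum number of bits to stabilize a linear system. {\em IEEE Trans. Automat. Control} 67 (2022); arXiv:1807.07686.
\bibitem{Ma} N. C. Martins. Finite gain $l_p$ stabilization requires analog control. {\em Systems Control Lett.} 55 (2006), 949--954.
\bibitem{NE} G. N. Nair and R. J. Evans. Stabilizability of stochastic linear systems with finite feedback data rates. {\em SIAM J. Control Optim.} 43 (2004), 413--436.
\bibitem{Ro} H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. {\em Israel J. Math.} 8 (1970), 273--303.
\bibitem{Yu} S. Y\"uksel. On stochastic stability of a class of non-Markovian processes and applications in quantization. arXiv:1612.06988, 2016.
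\end{thebibliography}
\end{document}
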